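# Cut-Set Inequalities for Private Line Networks Are as Hard to Dominate as All Chvátal–Gomory Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the cut-set inequalities of capacitated network design can be fully exploited in polynomial time when any valid inequalities may be used in their place. A *dominating routine* for a family of cuts is a polynomial-time algorithm that finds some violated valid inequality whenever a member of the family is violated. With the batch size part of the input and all nodes allowed as hubs, we show that three statements are equivalent: there is such a routine for the cut-set inequalities, there is one for the rounding cuts of a single 0-1 knapsack row with arbitrary multiplier, and there is one for all Chvátal–Gomory cuts of all rational polytopes. Any of these routines would approximate the distance from a point to a lattice within a polynomial factor.

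We then consider instances on which the cut-set inequalities close the entire integrality gap. For batch sizes 1 and 2, their optimal value can be computed in polynomial time. For every fixed batch size $m\ge3$, including $m=24$, it cannot, assuming the hardness of low-noise learning parity with noise over a suitable prime field.

## 1 Introduction

In the network loading problem, capacity is leased on the edges of a graph in batches of $m$ units, and each demand is routed on one path. The cost of the batches is to be minimized. The edges leaving a node set must carry all the demand that it separates, so the number of batches on them is at least this demand divided by $m$, rounded up. These *cut-set inequalities* are central to cutting plane methods for the problem [2], [3], [5], [18].

Our starting point is the study of private line networks by Brockmüller, Günlük and Wolsey [7], where $m=24$. They rely on inequalities for single nodes and edges, and explain that good cut-sets are hard to locate. They end by proposing a separation routine for Gomory cuts on the rows of a formulation, for which Marchand and Wolsey [19] gave a successful heuristic. We ask whether either task has a polynomial-time solution with a guarantee.

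NP-hardness of separation does not answer this question, because a hard family can lie inside an easy one. The unrounded cut inequalities are NP-hard to separate [20], yet the flow formulation implies all of them. The clique inequalities for stable sets are likewise implied by a tractable relaxation [13]. A solver needs only some valid cut whenever a cut-set inequality is violated, or just a bound at least as good as the cut-set bound.

We show that such a routine for the cut-set inequalities would give one for every Chvátal–Gomory cut of every bounded integer program, and conversely. The same holds for the rounding cuts of one knapsack row when the multiplier is unrestricted. Under a standard type of cryptographic assumption, we also show that no polynomial-time bound matches the cut-set bound for any fixed $m\geq3$. This remains true for metric costs, small data, and instances where the cut-set bound equals the optimum. All our networks use every node as a hub.

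Exact separation is NP-hard for Chvátal–Gomory cuts (Eisenbrand [10]) and for $\{0,\frac12\}$-cuts (Caprara and Fischetti [8]). Bazzi et al. [4] and Eisenbrand et al. [11] construct relaxations that approximately imply the knapsack cover inequalities and the Gomory cuts of packing problems, respectively. Boyd and Pulleyblank [6] observed that integer feasibility for polytopes of Chvátal rank one lies in NP ∩ coNP, and Cornuéjols, Lee and Li [9] studied whether it is polynomial. We know of no earlier result against the polynomial-time domination of cut-set inequalities.

Several ideas are borrowed. Cryptographic assumptions were applied to problems with short certificates on both sides by Krajíček and Pudlák [17]. We use the lattice certificates of Håstad [14], the hidden sparse parity checks of Alekhnovich [1], and the 0-1 combinations of noisy equations in Regev's cryptosystem [22]. Our network is an integer counterpart to Itai's reduction of linear programming to multicommodity flow [15]. The new step is to make arbitrary multipliers of a system of congruences appear as cuts of a network.

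Section 2 gives the formulation and defines dominating routines. Section 3 introduces a submodel consisting of congruences. In Section 4 we build a network whose cut-set inequalities imply the inequalities of this submodel. Section 5 proves the equivalence of the three separation problems, and Section 6 treats instances with no gap.

## 2 A Formulation

An instance consists of a complete graph $(V,E)$ with $N$ nodes, a positive integer $m$, costs $f_e>0$, and a set $Q$ of demands. Demand $q$ has a positive integer size $d_q$ and end nodes $i^q,j^q$. Different demands have different pairs of ends. Problem (P) is

$$
\begin{aligned}
\min\ &\sum_{e\in E}f_ey_e\\
&w^q\text{ is a 0-1 unit flow from } i^q\text{ to } j^q &&(q\in Q),\\
&L_e(w):=\sum_{q\in Q}d_q(w^q_{uv}+w^q_{vu})\le my_e &&(e=uv\in E),\\
&y\in\mathbb Z_+^E .
\end{aligned}
$$

This is the model of [7] when all nodes are hubs and single lines cost at least as much as a batch. We call $L_e(w)$ the *load* of $e$.

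For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $d(S)$ be the total size of the demands with exactly one end in $S$. Inequality (14) of [7] becomes

$$y(\delta(S))\ge\lceil d(S)/m\rceil. \tag{1}$$

### 2.1 Relaxations of (P)

Let $z_{IP}$ be the value of (P), $z_{LP}$ the value of its linear relaxation, and $z_{cut}$ the value of that relaxation with all inequalities (1) added. An instance is *tight* if $z_{cut}=z_{IP}$. It is *metric* if $f$ satisfies the triangle inequality.

If $\mu\ge0$ satisfies the triangle inequality, decomposing the flows into paths and cycles shows that every point of the linear relaxation satisfies

$$\sum_e\mu_ey_e\ge\frac1m\sum_qd_q\,\mu(i^q,j^q). \tag{2}$$

Direct routing attains equality, so a metric instance has $z_{LP}=\frac1m\sum_qd_qf(i^q,j^q)$.

On tight instances, both $z_{IP}\le K$ and $z_{IP}>K$ have short certificates: a feasible solution, and a dual solution supported on polynomially many cuts. Hence, as in [6], no NP-complete problem reduces to tight instances unless NP = coNP. This is why Section 6 uses other assumptions.

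### 2.2 Dominating Routines

Consider a class of integer sets $X$, each with a family $F$ of valid inequalities. A *dominating routine* takes an instance and a rational point, runs in polynomial time, and does one of the following:

- It returns an inequality that is valid for $X$ and violated by the point. The encoding length of the inequality is polynomial in that of the instance.
- It correctly states that the point satisfies every member of $F$.

The returned inequality need not belong to $F$. For example, a valid extended formulation that implies $F$ and can be constructed in polynomial time gives a dominating routine.

**Proposition 1** *Suppose that $(X,F)$ has a dominating routine. Let $\Gamma$ be an explicitly given rational polyhedron of pairs $(v,\xi)$, and let $v^*$ be rational. In polynomial time one can find either*

*(i) a point $\xi$ satisfying $F$ with $(v^*,\xi)\in\Gamma$, or*

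*(ii) an inequality violated by $v^*$ that holds for every $v$ having some $\xi\in X$ with $(v,\xi)\in\Gamma$.*

*The length of this inequality is polynomial in the lengths of the instance and of $\Gamma$.*

**Proof.** Run the ellipsoid algorithm that decides whether a polyhedron of bounded facet complexity, given by a separation oracle, is empty [13, Theorem 6.4.1]. Answer a query $\xi$ with a constraint of $\Gamma$ violated by $(v^*,\xi)$ if there is one. Otherwise call the routine. If it ever states that $\xi$ satisfies $F$, we have (i).

In the remaining case, every answer is a violated inequality of polynomially bounded length. These answers are consistent with the empty polyhedron, so the algorithm reports emptiness. They are also consistent with the polyhedron defined by the collected inequalities, which is therefore empty.

Take a basic Farkas certificate for this system. After scaling, its multipliers are subdeterminants of the coefficients of $\xi$. Applying them with $v$ in place of $v^*$ gives (ii). ∎

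Thus a routine for $(X,F)$ gives one for $(X',F')$ whenever we can construct, in polynomial time, a polyhedron $\Gamma$ with two properties:

- Each $v\in X'$ has some $\xi\in X$ with $(v,\xi)\in\Gamma$.
- If $(v,\xi)\in\Gamma$ and $\xi$ satisfies $F$, then $v$ satisfies $F'$.

We call such a $\Gamma$ a *reduction*.

When there are no variables $v$, outcome (ii) says that $\Gamma\cap X=\emptyset$. Apply this to the linear relaxation of (P) with the constraint $fy\le K$. A dominating routine for (1) then establishes either $z_{cut}\le K$ or $z_{IP}>K$. By binary search, it computes the value of every tight instance.

**Proposition 2** *For $m\le2$, the cut-set inequalities have a dominating routine.*

**Proof.** First check the linear relaxation. It implies (1) whenever $m$ divides $d(S)$, which settles $m=1$.

For $m=2$, let $T$ be the set of nodes whose total demand is odd. Then $d(S)\equiv|S\cap T|\pmod 2$. In an integer solution, the total load on $\delta(S)$ has the same parity as $d(S)$. Hence

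$$\sum_{e\in\delta(S)}(2y_e-L_e(w))\ge1\qquad\text{for }|S\cap T|\text{ odd}$$

is valid. The load on $\delta(S)$ is at least $d(S)$ throughout the linear relaxation, so these inequalities imply (1). They can be separated by a minimum odd cut computation [21]. ∎

## 3 The Congruence Submodel

Fix $A\in\mathbb Z^{n\times k}$, $b\in\mathbb Z^n$ and an integer $M\ge2$, where $n\ge2$ and $k\ge1$. Write $[t]$ for the residue of $t$ in $\{0,\dots,M-1\}$. The *factors* of $M$ are the maximal prime powers dividing it.

### 3.1 Valid Inequalities

Define

$$G=\{s\in\mathbb Z_+^n:\ s\equiv b+Az \pmod M\text{ for some }z\in\mathbb Z^k\},$$

$$\Lambda=\{\lambda\in\{0,1\}^n:\ \lambda A\equiv0\pmod M\}.$$

For $s\in G$ and $\lambda\in\Lambda$, the number $\lambda s$ is nonnegative and congruent to $\lambda b$. Therefore

$$\lambda s\ge[\lambda b]\qquad(\lambda\in\Lambda) \tag{3}$$

is valid for $G$. These are fractional cuts for a group problem in the sense of Gomory [12].

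### 3.2 Reformulating the Multipliers

We now express the congruences defining $\Lambda$ through equations simple enough to be built into a network. The usual device of following partial sums is used.

Let $\Omega$ be the following set of *symbols*. Row $i$ has two *row symbols*, $(i,0)$ and $(i,1)$. There is also a symbol $(j,p,i,r,t)$ for each column $j$, factor $p$, row $i$, residue $r\in\mathbb Z_p$ and bit $t\in\{0,1\}$.

A *relation* is a pair $(I,J)$ of sets of symbols. For all $j,p,i$ we take the relation

$$I=\{(i,0),(i,1)\},\qquad J=\{(j,p,i,r,1):r\in\mathbb Z_p\}. \tag{4}$$

For all $j,p,i,r$, reading $n+1$ as $1$, we take the relation

$$
\begin{aligned}
I&=\{(j,p,i,r,0),\ (j,p,i,r-A_{ij},1)\},\\
J&=\{(j,p,i+1,r,0),\ (j,p,i+1,r,1)\}.
\end{aligned} \tag{5}
$$

In each relation, $I$ and $J$ are disjoint and have at least two elements each. Every symbol occurs in a relation. A *state* is a vector $x\in\{0,1\}^\Omega$ with $x(I)=x(J)\le1$ for all relations.

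For $s\in\mathbb R^n$, let $\hat s\in\mathbb R^\Omega$ equal $s_i$ on both row symbols of $i$, and zero on all other symbols. For $c\in\mathbb R^n$ and $\tau\in\mathbb R$, define $\bar x(c,\tau)\in\mathbb R^\Omega$ by

$$\bar x_{(i,0)}=\bar x_{(i,1)}=\frac{c_i}2,\qquad \bar x_{(j,p,i,r,1)}=\frac{c_i}p,\qquad \bar x_{(j,p,i,r,0)}=\frac{\tau-c_i}p .$$

This vector is linear in $(c,\tau)$. It gives the value $c_i$ to both sides of (4), and $\tau/p$ to both sides of (5).

**Proposition 3** *(i) For each $\lambda\in\Lambda$ there is a random state $x$ with mean $\bar x(\lambda,1)$ such that $x\hat s=\lambda s$ for every outcome and every $s$.*

*(ii) For each $z\in\mathbb Z^k$, the vector $\widehat{Az}$ is congruent modulo $M$ to an integer combination of the vectors $\mathbf 1_I-\mathbf 1_J$ of the relations.*

**Proof.** (i) For each pair $(j,p)$, choose $r_1\in\mathbb Z_p$ uniformly and put $r_{i+1}=r_i+\lambda_iA_{ij}$. Since $\lambda\in\Lambda$, we have $r_{n+1}=r_1$. Set $x=1$ on the symbols $(j,p,i,r_i,\lambda_i)$. If $\lambda_i=1$, also set $x=1$ on one of the two row symbols of $i$, chosen uniformly. All other entries are zero.

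Both sides of (4) equal $\lambda_i$. Both sides of (5) equal 1 if $r=r_{i+1}$, and 0 otherwise. Each $r_i$ is uniform, which gives the stated mean. The row symbols give $x\hat s=\lambda s$.

(ii) Fix $j$ and $p$. Add the vectors of (4) with weights $A_{ij}$ and the vectors of (5) with weights $r$. Modulo $p$, the coefficient of $(j,p,i,r,0)$ is $r-r=0$, and that of $(j,p,i,r,1)$ is $(r+A_{ij})-r-A_{ij}=0$. Each row symbol of $i$ has coefficient $A_{ij}$.

The sum is thus congruent to $\widehat{A_j}$ modulo $p$, where $A_j$ is column $j$. Multiplying by $M/p$, we obtain $(M/p)\widehat{A_j}$ modulo $M$. The numbers $M/p$ have greatest common divisor 1, so we obtain $\widehat{A_j}$, and hence $\widehat{Az}$. ∎

## 4 Cut-set Inequalities

Let $m$ be a batch size such that

$$M\text{ divides } m/\gcd(m,2), \tag{6}$$

and put $g=m/M$. We construct an instance of (P) in which $gs$ appears as spare capacity and the inequalities (3) appear as cut-set inequalities.

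### 4.1 The Network

We describe a graph $H$ with node set $V$. Each demand will have one or two *designated paths* in $H$.

For each symbol $\sigma$, create two nodes $u_\sigma^-,u_\sigma^+$ joined by a *symbol edge*. For each relation $(I,J)$ and each integer $t\ge0$ with $2^t<M$, choose $D\in\{1,\dots,m\}$ with

$$2D\equiv2^tg\pmod m.$$

This is possible because either $m$ is odd or, by (6), $g$ is even. Then add the following *switch*.

- Create a cycle on new nodes, made of two paths from a node $o$ to a node $o'$. The edges of one path are indexed by $I$ and those of the other by $J$. A *main demand* of size $2D$ joins $o$ to $o'$, with these two paths designated.
- Let $a^-a^+$ be the cycle edge indexed by $\sigma$, with $a^-$ first on its path from $o$. Add two *rungs*, $a^-u_\sigma^-$ and $a^+u_\sigma^+$. With the cycle edge and the symbol edge, they form a square.
- Across each diagonal of this square put a *side demand* of size $D$. Its designated paths are the two ways around the square.

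The graph $H$ is connected, since (4) and (5) link all the symbols.

Each switch has two *positions*. In position $I$, the main demand takes the path indexed by $I$. The side demands of each $\sigma\in I$ then use the symbol edge, and those of each $\sigma\in J$ use the cycle edge. Position $J$ is defined symmetrically.

In either position, every cycle edge carries $2D$ and every rung carries $D$. Moving from position $J$ to position $I$ therefore changes only the loads on the symbol edges, and it changes them by

$$2D(\mathbf 1_I-\mathbf 1_J)\equiv 2^tg(\mathbf 1_I-\mathbf 1_J)\pmod m. \tag{7}$$

Finally, give each edge of $H$ a *filler demand* between its ends, with the edge itself as designated path. Choose its size in $\{1,\dots,m\}$ so that, with all switches in position $J$,

$$
L_e\equiv\begin{cases}-g\hat b_\sigma&\text{if $e$ is the symbol edge of }\sigma,\\0&\text{otherwise}\end{cases}\pmod m. \tag{8}
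$$

All demands have distinct pairs of ends and size at most $2m$. Given the factors of $M$, the construction takes time polynomial in their sum and in the encoding length of $A,b,m$.

**Example.** Take $m=24$ and $M=2$, so that $g=12$, and choose $D=6$. Main demands have size 12 and side demands have size 6. The fillers are 12 on cycle edges and 18 on rungs, so each of these edges carries exactly one full batch in either position. Changing the position of a switch changes the load on each of its symbol edges by half a batch. ∎

### 4.2 The Cuts

Given a state $x$, we label the nodes with 0 and 1 as follows.

- In each switch, label $o$ with 0. Along each of its two paths, increase the label by $x_\sigma$ across the edge indexed by $\sigma$. This is consistent because $x(I)=x(J)\le1$.
- If $x_\sigma=1$, label $u_\sigma^-$ with 0 and $u_\sigma^+$ with 1. If $x_\sigma=0$, give both nodes the same uniformly random label.

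Let $S$ be the set of nodes labelled 1.

Consider a square belonging to $\sigma$. If $x_\sigma=1$, then $a^-,a^+$ have labels $0,1$. The cycle edge and the symbol edge are cut, and the rungs are not. If $x_\sigma=0$, neither of those two edges is cut, and the two rungs are cut together with probability $1/2$.

A designated path of a side demand has one rung and one other edge, so it crosses the cut at most once. Labels are monotone on the paths of a main demand, and filler paths have one edge. Thus

$$\text{every designated path crosses }\delta(S)\text{ at most once.} \tag{9}$$

It follows that any routing on designated paths, fractional or not, puts total load exactly $d(S)$ on $\delta(S)$. Applying this to the routing in (8) gives $d(S)\equiv-g\,x\hat b\pmod m$. If $x$ is obtained from $\lambda\in\Lambda$ by Proposition 3, we conclude that

$$m\lceil d(S)/m\rceil=d(S)+g[\lambda b]. \tag{10}$$

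Let $\Gamma_0$ be the polyhedron of triples $(s,w,y)$ such that each $w^q$ is a convex combination of its designated paths, and

$$my_e-L_e(w)=\begin{cases}g\hat s_\sigma&\text{if $e$ is the symbol edge of }\sigma,\\0&\text{for every other }e\in E.\end{cases}\tag{11}$$

**Proposition 4** *(i) For each $s\in G$, there is a feasible solution $(w,y)$ of (P) with $(s,w,y)\in\Gamma_0$.*

*(ii) If $(s,w,y)\in\Gamma_0$ and $y$ satisfies all cut-set inequalities, then $s$ satisfies (3).*

**Proof.** (i) Start with all switches in position $J$. By (7) and binary expansion, the switches of a relation can add any multiple of $g(\mathbf 1_I-\mathbf 1_J)$ to the symbol loads, modulo $m$. Since $s-b\equiv Az\pmod M$, Proposition 3(ii) lets us change these loads from $-g\hat b$ to $-g\hat s$ modulo $m$. All other loads remain multiples of $m$. Then (11) defines a nonnegative integer vector $y$, and the capacity constraints hold because $s\ge0$.

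(ii) Let $S$ be a cut obtained from $\lambda\in\Lambda$. Summing (11) over $\delta(S)$ gives

$$m\,y(\delta(S))=d(S)+g\lambda s.$$

By (10), inequality (1) for $S$ is exactly $\lambda s\ge[\lambda b]$. ∎

### 4.3 The Costs

Problem (P) allows every path, so we need costs that favour the designated ones. For $x\in\mathbb R^\Omega$ and $K\in\mathbb R$, define lengths $\ell(x,K)$ on $H$ as follows. The symbol edge and cycle edges of $\sigma$ have length $x_\sigma$, and the rungs of its squares have length $K-x_\sigma/2$. These lengths are linear in $(x,K)$.

**Proposition 5** *If $x\ge0$ and $x(I)=x(J)\le K$ for all relations, then every designated path is a shortest path for $\ell(x,K)$.*

**Proof.** Each rung has length at least $K/2$. Deleting the rungs leaves the switch cycles and the symbol edges as components, and every rung joins components of different kinds.

Suppose both ends of a demand lie in one component. Its designated paths have length at most $K$. A path leaving the component uses at least two rungs, so it is no shorter. Within a switch cycle, a designated path has at most half the total length $2x(I)$, so it is shortest there too.

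Otherwise the demand joins a cycle to the symbol edge of some $\sigma$, and its designated paths have length at most $3K/2$. Any path between its ends uses an odd number of rungs. Three rungs already cost at least $3K/2$. If only one is used, it belongs to the square containing the demand and has length $K-x_\sigma/2$. This settles the filler on a rung. A side demand must also traverse the symbol edge or travel between $a^-$ and $a^+$ within the cycle. Either costs at least $x_\sigma$. ∎

**Proposition 6** *For each positive integer vector $c\in\mathbb Z^n$, one can compute metric costs $f$ in polynomial time such that*

$$\sum_{\lambda\in\Lambda}\alpha_\lambda[\lambda b]\ \le\ M(z_{cut}-z_{LP})\ \le\ M(z_{IP}-z_{LP})\ \le\ cs \tag{12}$$

*for all $s\in G$ and all $\alpha\ge0$ with $\sum_\lambda\alpha_\lambda\lambda\le c$. The numbers $4Mf_e$ are integers bounded by a polynomial in $N$, $M$ and $\sum_i c_i$.*

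**Proof.** Put $\tau=2\sum_ic_i$ and $\ell=\ell(\bar x(c,\tau),2\tau)$. These lengths are positive multiples of $1/(4M)$ and are at most $2\tau$. Let $f$ be their shortest path metric on $V$. By Proposition 5, the designated paths are shortest.

The solution in Proposition 4(i) therefore costs

$$z_{LP}+\frac gm\,\bar x(c,\tau)\hat s=z_{LP}+\frac{cs}M .$$

This proves the last inequality in (12).

For the first, we may assume $\alpha_0=0$. Then $a:=\sum_\lambda\alpha_\lambda\le\tau/2$. Put $c'=c-\sum_\lambda\alpha_\lambda\lambda$. Let $S_\lambda$ be the random cut obtained from $\lambda$. By Proposition 3 and Section 4.2, the probabilities that it cuts the edges of $H$ form the vector $\ell(\bar x(\lambda,1),\frac12)$. By linearity,

$$\ell_e=\ell'_e+\sum_\lambda\alpha_\lambda\Pr(e\in\delta(S_\lambda))\quad(e\in H),\qquad \ell'=\ell\big(\bar x(c',\tau-a),\,2\tau-\tfrac a2\big). \tag{13}$$

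We have $0\le c'_i\le\tau/2\le\tau-a\le2\tau-a/2$, so Proposition 5 also applies to $\ell'$. Let $\mu$ be its shortest path distance. Summing (13) along a shortest path for $\ell$ gives, for every pair $u,v$,

$$f(u,v)\ge\mu(u,v)+\sum_\lambda\alpha_\lambda\Pr(S_\lambda\text{ separates }u,v). \tag{14}$$

For the ends of a demand, equality holds. Indeed, a designated path is shortest for both $\ell$ and $\ell'$, and it satisfies (9).

Now let $(w,y)$ satisfy the linear relaxation and (1). Using (14), (2) and (10),

$$
\begin{aligned}
fy&\ge\mu y+\sum_\lambda\alpha_\lambda\,\mathbb E\,y(\delta(S_\lambda))\\
&\ge\frac1m\sum_qd_q\mu(i^q,j^q)+\sum_\lambda\alpha_\lambda\Big(\frac{\mathbb E\,d(S_\lambda)}m+\frac{[\lambda b]}M\Big)\\
&=z_{LP}+\frac1M\sum_\lambda\alpha_\lambda[\lambda b].
\end{aligned}
$$

The last step uses equality in (14) for each demand. ∎

## 5 Separation

A *Chvátal–Gomory cut* of a polytope is an inequality $\pi v\le\lfloor\pi_0\rfloor$, where $\pi$ is integral and $\pi v\le\pi_0$ holds on the polytope. The *rounding cuts* of a knapsack set $\{\omega\in\{0,1\}^n:a\omega\le a_0\}$ with nonnegative integer data are

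$$\sum_j\lfloor\theta a_j\rfloor\omega_j\le\lfloor\theta a_0\rfloor\qquad(\theta\ge0). \tag{15}$$

**Theorem 1** *If one of the following families has a dominating routine, then all three do:*

*(a) the cut-set inequalities of (P), with $m$ part of the input;*

*(b) the rounding cuts of 0-1 knapsack sets;*

*(c) the Chvátal–Gomory cuts of arbitrary rational polytopes given by linear inequalities.*

**Proof.** The rounding cuts are Chvátal–Gomory cuts, so a routine for (c) is one for (b).

To pass from (c) to (a), add the bounds $y_e\le U:=2\sum_qd_q$ to the linear relaxation of (P). The inequalities (1) are Chvátal–Gomory cuts of this polytope. Pair each $(w,y)$ with the points $(w,y')$ of the polytope that have $y'\le y$. This is a reduction, since an integer solution remains feasible when its capacities are truncated at $U$.

For the converse implications, we first put a nonempty polytope into standard form. Translate it by an integer vector into the nonnegative orthant, and add integer slack variables. Add a redundant upper bound $B$ on the sum of all variables, with its own slack. Adding multiples of this last equation to the others gives

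$$\mathcal P=\{v\ge0:Cv=h\},$$

where $C$ and $h$ are nonnegative and integral. These operations preserve the integer points and the Chvátal–Gomory cuts.

Let $\Delta$ be a bound of polynomial length on the absolute values of the subdeterminants of $C$. Multiply the successive primes $2,3,5,\dots$ until the product $M$ exceeds $2\Delta\|h\|_1$. Both $\log M$ and the factors of $M$ are polynomially bounded. For a real row vector $\kappa$, consider

$$\sum_j\lfloor\kappa C_j\rfloor v_j\le\lfloor\kappa h\rfloor, \tag{16}$$

where $C_j$ is column $j$. On $\mathcal P$, this inequality depends only on $\kappa$ modulo 1.

*Claim.* For each Chvátal–Gomory cut there is an integer vector $u$, with $0\le u_i<M$, such that (16) implies the cut on $\mathcal P$ whenever

$$\kappa_i\equiv u_i/M+\varepsilon_i\pmod 1,\qquad0\le\varepsilon_i\le1/M\quad\text{for all }i. \tag{17}$$

To see this, let $\pi$ be integral and $\zeta=\max_{\mathcal P}\pi v$. By duality there is $\kappa^0$ with $\kappa^0C\ge\pi$ and $\kappa^0h=\zeta$. Suppose $\kappa^0_i\le\kappa_i\le\kappa^0_i+2/M$ for all $i$. Then $\lfloor\kappa C_j\rfloor\ge\pi_j$ because $C\ge0$. The denominator of $\zeta$ is at most $\Delta$, so

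$$\kappa h<\zeta+1/\Delta\le\lfloor\zeta\rfloor+1.$$

Thus (16) implies $\pi v\le\lfloor\zeta\rfloor$. Taking $u_i\equiv\lceil M\kappa^0_i\rceil\pmod M$ proves the claim.

*From (a) to (c).* Form a congruence submodel with one column for each variable $v_j$. For each $t\ge0$ with $2^t<M$, give the vector $b+Av$ the entries

$$2^t(h-Cv)_i\quad\text{for each equation }i,\qquad 2^tv_j\quad\text{for each variable }j.$$

Build the network with $m=2M$, and let

$$\Gamma=\{(v,w,y):v\in\mathcal P,\ (b+Av,w,y)\in\Gamma_0\}.$$

For an integer point $v\in\mathcal P$ we have $b+Av\in G$. Proposition 4(i) therefore supplies a solution of (P) paired with $v$.

Conversely, suppose $(v,w,y)\in\Gamma$ and $y$ satisfies (1). Given $u$ as in the claim, let $\lambda$ consist of the binary digits of $u_i$ on the rows of equation $i$, and those of $[uC_j]$ on the rows of variable $j$. Then $(\lambda A)_j=[uC_j]-uC_j\equiv0$, so $\lambda\in\Lambda$. Also $\lambda b=uh$. By Proposition 4(ii),

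$$\sum_j[uC_j]v_j\ge[uh].$$

Subtracting this from $uCv=uh$ and dividing by $M$ gives (16) with $\kappa=u/M$. By the claim, $v$ satisfies every Chvátal–Gomory cut. Hence $\Gamma$ is a reduction.

*From (b) to (c).* Number the equations $1,2,\dots$ and put $a_j=\sum_iM^iC_{ij}$ and $a_0=\sum_iM^ih_i$. Take the knapsack row

$$\sum_j\ \sum_{t\ge0:\,2^t\le B}2^ta_j\,\omega_{jt}\le a_0.$$

Define $\Gamma$ by $v\in\mathcal P$, $\omega\ge0$ and $v_j=\sum_t2^t\omega_{jt}$. Each integer point of $\mathcal P$ is paired with its binary expansion, which is feasible for the knapsack.

Given $u$, let $\theta=\sum_iu_iM^{-i-1}$ and $\kappa_i=\theta M^i$. Reading $\theta$ in base $M$ shows that $\kappa$ satisfies (17). Moreover $\theta a_j=\kappa C_j$ and $\theta a_0=\kappa h$. Since $\lfloor2^t\theta a_j\rfloor\ge2^t\lfloor\theta a_j\rfloor$, the rounding cut with multiplier $\theta$ implies (16). So this $\Gamma$ is also a reduction. ∎

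The mixed integer rounding inequality for a given multiplier implies (15). Thus a dominating routine for the Gomory mixed integer cuts of one row, over all multipliers, is also a routine for (b). The theorem makes no claim about the edge inequalities of [7], whose multiplier is fixed at $1/m$.

**Corollary.** *Suppose one of the families in Theorem 1 has a dominating routine. Given a rational basis of a lattice $\mathcal L\subset\mathbb R^n$, a rational point $t$ and a rational $r>0$, one can then distinguish in polynomial time between $\operatorname{dist}(t,\mathcal L)\le r$ and $\operatorname{dist}(t,\mathcal L)>7n^{5/2}r$.*

**Proof.** Let $Y$ be the basis matrix and $\mathcal P=\{v:\|Yv-t\|_\infty\le r\}$. In the first case, $\mathcal P$ contains an integer point.

For the second case we use a theorem of Håstad [14]. For $t\notin\mathcal L$, there is a nonzero dual lattice vector $\phi$ such that the distance of $\phi t$ from $\mathbb Z$ is at least $\|\phi\|_2\operatorname{dist}(t,\mathcal L)/(6n^2+1)$. Here this exceeds $\sqrt n\,r\|\phi\|_2$. The vector $\pi=\phi Y$ is integral, and $|\pi v-\phi t|\le\sqrt n\,r\|\phi\|_2$ on $\mathcal P$. So $\pi v$ lies strictly between two consecutive integers throughout $\mathcal P$, and the cuts for $\pi$ and $-\pi$ contradict each other.

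By Theorem 1 and Proposition 1, we can either find a point satisfying all the cuts or establish that $\mathcal P$ has no integer point. Each outcome excludes one case. ∎

There is also a consequence for a fixed batch size. For $M=2$, the inequalities (3) with $s=b+Av$ are the $\{0,\frac12\}$-cuts [8] of the system $b+Av\ge0$. By Proposition 4, a dominating routine for the cut-set inequalities with $m=24$ gives one for the $\{0,\frac12\}$-cuts of every integer program.

## 6 Results for Tight Instances

We now allow algorithms that return only a number. Randomized algorithms are required to succeed with probability at least $2/3$. An instance has *small data* if $m$, the demands and the costs are integers bounded by a fixed polynomial in $N$. The instances below have small data once their costs are multiplied by $4M$. We omit this scaling from the calculations.

### 6.1 Fixed Batch Size

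Let $p$ be a prime, let $\frac12<\beta<1$, and put $n=4k$. A *noise vector* in $\mathbb F_p^n$ has independent entries. Each is nonzero with probability $\eta=n^{-\beta}$, and is then uniform among the nonzero values. Two distributions are *indistinguishable* if no randomized polynomial-time algorithm tells them apart with non-negligible advantage.

**Assumption LPN$(p,\beta)$.** For uniform $A\in\mathbb F_p^{n\times k}$, uniform $z\in\mathbb F_p^k$ and a noise vector $e$, the pair $(A,Az+e)$ is indistinguishable from a uniform pair.

This is learning parity with noise, with linearly many samples and a low noise rate. Alekhnovich [1] used it for $p=2$ at rate about $n^{-1/2}$. For other prime fields see [16]. We need it for just one $\beta>\frac12$.

**Theorem 2** *Fix $m\ge3$ and a prime $p$ dividing $m/\gcd(m,2)$. Assume LPN$(p,\beta)$ for some $\beta\in(\frac12,1)$, and let $0<\varepsilon<\beta/2-1/4$. Then no randomized polynomial-time algorithm computes, for every tight metric instance with batch size $m$ and small data, a number $\bar z$ with*

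$$z_{LP}+N^{-\varepsilon}(z_{IP}-z_{LP})\ \le\ \bar z\ \le\ z_{IP}.$$

*In particular, these instances cannot be solved in polynomial time, and the cut-set inequalities for batch size $m$ have no dominating routine.*

**Proof.** We construct two indistinguishable distributions of tight instances with very different gaps.

*The distributions.* Draw $A^0\in\mathbb F_p^{n\times k}$ and $Z\in\mathbb F_p^{k\times k}$ uniformly. Let $W$ have $k$ independent noise vectors as columns, and put $Y=(A^0,\ A^0Z+W)$. Draw the $k$ columns of $A$ independently and uniformly from the kernel of $Y^{\mathsf T}$. Then $W^{\mathsf T}A=0$.

Replacing the last $k$ columns of $Y$ by uniform vectors, one at a time, shows under the assumption that $Y$ is indistinguishable from a uniform matrix. If $Y$ is uniform, the distribution of $A$ is invariant under left multiplication by invertible matrices. Also, $A$ has rank $k$ with probability at least $1-p^{-k}$, because the kernel has dimension at least $2k$. Such an $A$ is within statistical distance $2p^{-k}$ of uniform. Consequently our matrix $A$ is indistinguishable from a uniform one.

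Now draw a uniform $z$ and a noise vector $e$, independently of the above. Let $u$ be the indicator of the first $\lfloor\sqrt n\rfloor$ coordinates. In the first distribution put $b=Az+e$, and in the second put $b=Az+e+u$. For uniform $A$, both pairs $(A,b)$ are indistinguishable from a uniform pair. Hence the two distributions are indistinguishable for our $A$ as well.

Let $s\in\{0,\dots,p-1\}^n$ represent $e$ or $e+u$, respectively, and let $T$ be its support. With probability $1-o(1)$, the vector $e$ has at most $2n^{1-\beta}$ nonzero entries. For large $n$ we then have $|T|\le2\sqrt n$ and

$$\|s\|_1\le2pn^{1-\beta}\ \text{ in the first case},\qquad\|s\|_1\ge\tfrac12\sqrt n\ \text{ in the second}. \tag{18}$$

*The instances.* Form the submodel with $p-1$ copies of each row of $(A,b)$ and with $M=p$. Apply Proposition 6 with $c=\mathbf 1$. The resulting instance is computed from $(A,b)$ alone and has $N=O(n^2)$ nodes. Copying the entries of $s$ gives a point of $G$ of cost $(p-1)\|s\|_1$.

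*Tightness.* Call a column of $W$ *good for* $i\in T$ if it equals 1 at $i$ and vanishes on $T\setminus\{i\}$. Since $\eta|T|=o(1)$, this has probability at least $\eta/(2p)$. Put $R=\lfloor k\eta/(4p)\rfloor=\Theta(n^{1-\beta})$. By Chernoff's bound, with probability $1-o(1)$ every $i\in T$ has at least $R$ good columns. Keep the first $R$ for each $i$.

This selection depends only on the rows of $W$ in $T$. For $i'\notin T$, the number of kept columns that are nonzero at $i'$ is therefore binomial with mean $R|T|\eta=o(R)$. By Chernoff's bound again, with probability $1-o(1)$ all these numbers are at most $R/p$.

For each $i\in T$, each column $W_j$ kept for $i$, and each copy of row $i$, define a 0-1 vector $\lambda$. It selects that copy of row $i$ and the first $W_{i'j}$ copies of each other row $i'$. Since $W_j^{\mathsf T}A=0$, we have $\lambda\in\Lambda$ and $[\lambda b]=s_i$.

Give each such vector weight $1/R$. A copy of a row in $T$ receives total weight exactly 1. A copy of any other row receives at most $(p-1)/p$. The weights therefore satisfy $\sum\alpha_\lambda\lambda\le\mathbf 1$, and

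$$\sum_\lambda\alpha_\lambda[\lambda b]=(p-1)\|s\|_1.$$

The two ends of (12) agree. So the instance is tight and

$$z_{IP}-z_{LP}=\frac{p-1}p\|s\|_1 .$$

*The contradiction.* Suppose the algorithm exists. By (18), when it succeeds we have $\bar z-z_{LP}\le2pn^{1-\beta}$ in the first case, and $\bar z-z_{LP}\ge N^{-\varepsilon}\sqrt n/4$ in the second. The latter bound is larger for large $n$, because $2\varepsilon<\beta-\frac12$. As $z_{LP}$ is computable, this distinguishes the two distributions with advantage at least $1/3-o(1)$.

The statement about dominating routines follows from Section 2.2. ∎

For $m=24$ one may take $p=2$ or $p=3$. Proposition 2 shows that the condition $m\ge3$ cannot be weakened.

### 6.2 Polynomial Batch Size

When $m$ may grow polynomially, hardness follows from a worst-case assumption. We use the following theorem of Regev [22].

Let $p$ be a prime and let $\gamma\in(0,1)$ satisfy $\gamma p>2\sqrt k$. A *sample* for $z\in\mathbb F_p^k$ is a pair $(a,az+e)$, where $a$ is uniform and $e$ is a centred normal variable of standard deviation $\gamma p/\sqrt{2\pi}$, rounded to the nearest integer. If $z$ can be recovered from samples in polynomial time with overwhelming probability, then a polynomial-time quantum algorithm approximates the shortest nonzero vector length of every $k$-dimensional lattice within $\tilde O(k/\gamma)$.

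**Theorem 3** *Suppose a randomized polynomial-time algorithm computes the value of every tight metric instance with small data, where $m$ is part of the input. Then a polynomial-time quantum algorithm approximates the shortest nonzero vector length of every $k$-dimensional lattice within $\tilde O(k^{7/2})$.*

**Proof.** Choose a prime $p\in[k^3,2k^3]$ and put $\gamma=3\sqrt k/p$. Let $n_0=\lceil3k\log_2p\rceil$, and collect $n=4n_0$ samples $(A,Az+e)$. Except with exponentially small probability, $|e_i|\le k$ for all $i$.

Put $b=Az+e+k\mathbf 1$ modulo $p$, and take $m=M=p$. The unknown vector $s=e+k\mathbf 1$ lies in $G$. For large $k$ we have $\|s\|_1\le2nk<p$, so

$$[\lambda b]=\lambda s\qquad\text{for all }\lambda\in\Lambda. \tag{19}$$

Divide the rows of $A$ into four blocks of size $n_0$. The sums of the nonempty subsets of a block are uniform and pairwise independent. By Chebyshev's inequality and a union bound, they fail to cover $\mathbb F_p^k$ with probability at most $p^{2k}/(2^{n_0}-1)$, which is exponentially small. We may thus assume that each block covers $\mathbb F_p^k$. Then $A$ has rank $k$, and any 0-1 assignment on three blocks extends to a member of $\Lambda$.

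We claim that $\operatorname{conv}(\Lambda)\supseteq[\frac14,\frac34]^n$. Given $a\in\mathbb R^n$, choose a block carrying at most a quarter of $\|a\|_1$. Outside that block, set $\lambda_i=1$ exactly when $a_i>0$, and extend to $\lambda\in\Lambda$. Then

$$a(\lambda-\tfrac12\mathbf 1)\ge\tfrac12\big(\tfrac34-\tfrac14\big)\|a\|_1=\tfrac14\|a\|_1.$$

The right side is the maximum of the same function over the cube, which proves the claim.

Let $c$ be $2\cdot\mathbf 1$, or this vector with one entry raised to 3. By the claim, $c=\sum\alpha_\lambda\lambda$ for some $\alpha\ge0$. By (19), $\sum\alpha_\lambda[\lambda b]=cs$. Hence the instance of Proposition 6 is tight, and $p(z_{IP}-z_{LP})=cs$.

Solve these $n+1$ instances, repeating the algorithm to make its error probability exponentially small. Differences of the values $cs$ give every $s_i$, and Gaussian elimination then gives $z$. Regev's theorem applies with $k/\gamma=O(k^{7/2})$. ∎

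## 7 Conclusion

Cut-set inequalities have only 0-1 coefficients, but in a multicommodity network they can express all Chvátal–Gomory cuts of an arbitrary polytope. Under the assumption of Theorem 2, no polynomially solvable relaxation implies them for the batch size 24 used in [7]. The same then holds for every family that contains them, such as the rounded metric inequalities or the partition inequalities.

This gives a precise form to the distinction between local and global cuts drawn in [7]. For fixed $m$, one can optimize over a single edge set by dynamic programming over residues, so all of its valid inequalities can be used in polynomial time. Under the same assumption, the cut-set inequalities cannot all be used in this way, even on instances where they alone would prove optimality.

Our networks have many hubs and many sources. We do not know whether a dominating routine exists when the number of hubs is bounded, or when all demands share one source.

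## References

[1] M. Alekhnovich, More on average case vs approximation complexity, *Computational Complexity* **20**, 755–786 (2011).

[2] A. Atamtürk and O. Günlük, Multi-commodity multi-facility network design, arXiv:1707.03810 (2017).

[3] F. Barahona, Network design using cut inequalities, *SIAM Journal on Optimization* **6**, 823–837 (1996).

[4] A. Bazzi, S. Fiorini, S. Huang and O. Svensson, Small extended formulation for knapsack cover inequalities from monotone circuits, arXiv:1609.03737 (2016).

[5] D. Bienstock and O. Günlük, Capacitated network design: polyhedral structure and computation, *INFORMS Journal on Computing* **8**, 243–259 (1996).

[6] S. Boyd and W.R. Pulleyblank, Facet generating techniques, in *Research Trends in Combinatorial Optimization*, Springer, 33–55 (2009).

[7] B. Brockmüller, O. Günlük and L.A. Wolsey, Designing private line networks, IBM Research Report RC22808 (2003).

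[8] A. Caprara and M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, *Mathematical Programming* **74**, 221–235 (1996).

[9] G. Cornuéjols, D. Lee and Y. Li, On the rational polytopes with Chvátal rank 1, *Mathematical Programming* **179**, 21–46 (2020).

[10] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, *Combinatorica* **19**, 297–300 (1999).

[11] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222 (2026).

[12] R.E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications* **2**, 451–558 (1969).

[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[14] J. Håstad, Dual vectors and lower bounds for the nearest lattice point problem, *Combinatorica* **8**, 75–81 (1988).

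[15] A. Itai, Two-commodity flow, *Journal of the ACM* **25**, 596–611 (1978).

[16] A. Jain, H. Lin and A. Sahai, Indistinguishability obfuscation from well-founded assumptions, *Proceedings of STOC*, 60–73 (2021).

[17] J. Krajíček and P. Pudlák, Some consequences of cryptographical conjectures for $S^1_2$ and EF, *Information and Computation* **140**, 82–94 (1998).

[18] T.L. Magnanti, P. Mirchandani and R. Vachani, Modeling and solving the two-facility capacitated network loading problem, *Operations Research* **43**, 142–157 (1995).

[19] H. Marchand and L.A. Wolsey, Aggregation and mixed integer rounding to solve MIPs, *Operations Research* **49**, 363–371 (2001).

[20] D.W. Matula and F. Shahrokhi, Sparsest cuts and bottlenecks in graphs, *Discrete Applied Mathematics* **27**, 113–123 (1990).

[21] M.W. Padberg and M.R. Rao, Odd minimum cut-sets and $b$-matchings, *Mathematics of Operations Research* **7**, 67–80 (1982).

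[22] O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *Journal of the ACM* **56**, Article 34 (2009).
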